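# Correcting sample selection bias with unordered outcomes: global identification from a binary instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study the multinomial logit model in which each category loads freely on the unobservable that drives sample selection. I prove that a binary instrument identifies this model globally, for any number of categories and without covariates. The map from parameters to observed probabilities is a diffeomorphism onto the interior of the set allowed by an independent, monotone instrument. Identification extends to every measurable outcome space, with the intercept and the loading left as unknown functions. This gives a nonparametric generalization of Heckman's model that needs neither an ordering of the outcomes nor a baseline category. I characterize its testable implications, derive the properties of a two-step estimator, and apply the results to treatment effects. The proof rests on a maximum principle for the ratio of two logit denominators.

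## 1. Introduction

Many outcomes subject to sample selection have no natural order. An occupation is observed only for those who work, and a health care provider only for those who seek care. A natural counterpart of the model of Heckman (1979) for such outcomes is

$$
Y^*=\arg\max_{k\le q}\{a_k+b_kV+\varepsilon_k\},\qquad S=1\{V\le \nu_Z\}. \tag{1}
$$

The outcome $Y^*$ is observed when $S=1$. The variable $V$ is standard normal, the $\varepsilon_k$ are standard Gumbel shocks, and $Z$ is a binary instrument, all mutually independent. The loading $b_k$ measures how selection sorts people into category $k$. Terza (2002) brought models of this kind to applied work, and Greene (2006) develops a related general approach.

To my knowledge, it has not been established that the instrument identifies (1). There are $2(q-1)$ free outcome parameters and as many free outcome probabilities, but counting does not show that a nonlinear system has a unique solution. The identification results of Freedman and Sekhon (2010) and Han and Vytlacil (2017) concern binary outcomes. The demand inversion results of Berry (1994) and Berry, Gandhi and Haile (2013) recover the intercepts when the loadings are known.

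For ordered outcomes, Chernozhukov, Fernández-Val and Luo (2026, henceforth CFL) identify the latent distribution from a binary instrument by excluding the instrument from a local Gaussian correlation. Chernozhukov, Fernández-Val, Han and Wüthrich (2026) develop the idea for treatment effects. The order reduces the problem to two equations for each event $\{Y^*\le y\}$, where the theorem of Gale and Nikaido (1965) applies. The separate solutions must then satisfy monotonicity restrictions in order to form a distribution. CFL (Section 2.3) also note that the associated index model, $\mathbb P(Y^*\le y\mid V=v)=\Phi(a(y)+b(y)v)$, can hold for all $v$ only if $b$ is constant.

Boussim (2025) asks for a version of this theory that combines unordered outcomes, category-specific sorting and point identification. That paper, which is my starting point, applies a local logistic representation to one category at a time. I show below that this representation does not always exist and that the resulting correction depends on the baseline category. Two other approaches need no order. Sun et al. (2018, Example 2) assume an additively separable logistic response probability. Zhang et al. (2025) assume a multiplicative nonresponse probability, under which the unselected have the outcome distribution of the compliers. Neither restriction covers (1).

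This paper makes three contributions.

1. I prove that (1) is globally identified for every $q$, and that its Jacobian is nonsingular everywhere.
2. I prove that the model fits, exactly and uniquely, every positive table in which the instrument raises the probability of being selected with each outcome.
3. I extend identification, and the characterization of compatible data, to arbitrary outcome spaces. The extended model has an unrestricted loading function, defines a proper conditional distribution at every value of $V$, and contains both (1) and Heckman's normal model.

The difficulty is that all categories are coupled through the logit denominator, so the problem does not split into small systems. I compare two candidate solutions through the ratio of their denominators. Each average of that ratio over an interval adjacent to the selection threshold turns out to be a weighted mean of the other such averages. A maximum principle then forces the ratio, suitably normalized, to be constant. One step uses the classical sign-change argument of total positivity (Karlin, 1968).

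Section 2 gives the representation and Section 3 the identification result. Section 4 treats estimation, Section 5 treats treatment effects, and Section 6 concludes. The Appendix contains the proofs.

## 2. Logit representation of a joint distribution

Lemma 1 of Boussim (2025) represents the joint probability of two events by the Ali–Mikhail–Haq distribution with a parameter $\omega\in[-1,1]$. If both events have probability $1/2$, that expression equals $1/(4-\omega)$ and lies in $[1/5,1/3]$. The joint probability can be anywhere in $[0,1/2]$, so the lemma does not hold in general. I instead represent the whole joint distribution at once.

Fix a continuous reference distribution $F$ that is concentrated on an open interval $\mathcal V$ and strictly increasing there. Assume that $\int e^{tv}dF(v)<\infty$ for every real $t$. The normal and uniform distributions qualify. I also write $F$ for the associated measure. The outcome takes values in an arbitrary measurable space $\mathcal Y$.

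**Definition.** A *logit kernel* on an open interval $I\subseteq\mathcal V$ is a family of distributions

$$
K(dy\mid v)=\frac{e^{b(y)v}\,\mu(dy)}{N(v)},\qquad N(v)=\int e^{b(y)v}\mu(dy)\in(0,\infty),\qquad v\in I,
$$

where $\mu$ is a measure on $\mathcal Y$ and the *loading* $b:\mathcal Y\to\mathbb R$ is measurable.

The kernel determines $b$ almost everywhere up to an additive constant, and $\mu$ up to scale. With $q$ categories and $\mu(\{k\})=e^{a_k}$, it gives the choice probabilities of (1):

$$
K_k(v)=\frac{e^{a_k+b_kv}}{\sum_{l=1}^q e^{a_l+b_lv}}.
$$

This is also the form of the row-effects association model of Goodman (1979).

For a continuous example, let $Y^*$ given $V=v$ be normal with mean $\kappa_0+\kappa v$ and nonsingular variance $\Sigma$. This is a logit kernel with $b(y)=\kappa'\Sigma^{-1}y$. The class is preserved by any bimeasurable one-to-one transformation of the outcome. It therefore contains Heckman's model, its multivariate version, and the version of Lee (1983) with an arbitrary continuous outcome margin.

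The following inversion theorem is the main result.

**Theorem 1.** *Let $I\subseteq\mathcal V$ be an open interval and let $c\in I$. Put $I_0=\{v\in I:v\le c\}$ and $I_1=\{v\in I:v>c\}$. Let $\mathcal P$ be the set of pairs $(P_0,P_1)$ of mutually absolutely continuous measures on $\mathcal Y$ with total masses $F(I_0)$ and $F(I_1)$.*

*(i) For every pair in $\mathcal P$, there is exactly one logit kernel on $I$ such that*

$$
\int_{I_j}K(\cdot\mid v)\,dF(v)=P_j,\qquad j=0,1. \tag{2}
$$

*(ii) Suppose there are $q$ categories, and normalize $a_q=b_q=0$. Then $(a,b)\mapsto(P_0,P_1)$ is a smooth diffeomorphism from $\mathbb R^{2(q-1)}$ onto the set of pairs of strictly positive vectors with these totals.*

*(iii) For each $v\in I$, the map $(P_0,P_1)\mapsto K(\cdot\mid v)$ is continuous on $\mathcal P$ in total variation.*

Mutual absolute continuity is necessary, because both averages in (2) are equivalent to $\mu$. No topology, smoothness or tail condition is imposed on the outcome.

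Taking $I=\mathcal V$ gives the representation.

**Corollary 1.** *Let $S$ be binary, with $0<\mathbb P(S=1\mid Y^*)<1$ almost surely, and let $\nu=F^{-1}(\mathbb P(S=1))$. There is exactly one logit kernel on $\mathcal V$ such that, for every measurable $A$,*

$$
\mathbb P(Y^*\in A,S=1)=\int_{v\le\nu}K(A\mid v)\,dF(v),\qquad
\mathbb P(Y^*\in A,S=0)=\int_{v>\nu}K(A\mid v)\,dF(v).
$$

Beyond the overlap condition, the corollary does not restrict the distribution of $(Y^*,S)$. The loading plays the role of the local correlation in CFL. It is constant exactly when outcome and selection are independent, and outcomes with a higher loading are selected less often.

## 3. Model and identification

The researcher observes $Z\in\{0,1\}$, the selection indicator $S$, and $Y=Y^*$ when $S=1$. Everything in this section may be read conditionally on covariates. Write

$$
Q_z(A)=\mathbb P(Y\in A,S=1\mid Z=z),\qquad \nu_z=F^{-1}\big(\mathbb P(S=1\mid Z=z)\big).
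$$

**Assumption 1.**

- *Independence:* $Y^*$ is independent of $Z$.
- *Non-degeneracy:* $0<\mathbb P(Z=1)<1$, and $0<\mathbb P(S=1\mid Y^*,Z)<1$ almost surely.
- *Relevance:* $\nu_0<\nu_1$.

By Corollary 1, the distribution of $(Y^*,S)$ given $Z=z$ has a kernel $K^z$, with loading $b^z$. Following the strategy of CFL and Boussim (2025), I exclude the instrument from the sorting pattern.

**Assumption 2 (Sorting exclusion).** *The difference $b^1-b^0$ is almost everywhere constant.*

**Lemma 1.** *Under Assumption 1, Assumption 2 holds if and only if $K^0=K^1$.*

The two assumptions therefore say that $(Y^*,S,Z)$ is distributed as in a threshold model. In that model $V\sim F$, the outcome given $V$ follows a logit kernel $K$, the instrument is independent of $(Y^*,V)$, and $S=1\{V\le\nu_Z\}$. With finitely many categories and normal $F$, this is (1).

The data then reveal the outcome distributions of always-takers and compliers:

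$$
Q_0=\int_{v\le\nu_0}K(\cdot\mid v)\,dF(v),\qquad
Q_1-Q_0=\int_{\nu_0<v<\nu_1}K(\cdot\mid v)\,dF(v). \tag{3}
$$

This is system (2) with $I=\{v\in\mathcal V:v<\nu_1\}$ and $c=\nu_0$.

**Theorem 2.**

*(i) Under Assumptions 1 and 2, the kernel $K$ is point identified on all of $\mathcal V$. So is the latent distribution*

$$
\mathbb P(Y^*\in A)=\int_{\mathcal V}K(A\mid v)\,dF(v).
$$

*(ii) Let $Q_0,Q_1$ be measures with $0<Q_0(\mathcal Y)<Q_1(\mathcal Y)<1$. They are compatible with Assumptions 1 and 2 if and only if both of the following hold:*

- *$Q_1-Q_0$ is a nonnegative measure equivalent to $Q_0$;*
- *the denominator $N$ of the unique solution of (3) is finite on all of $\mathcal V$.*

*The second condition follows from the first whenever $dQ_1/dQ_0$ is bounded.*

*(iii) With $q$ categories, all of positive latent probability, these conditions reduce to*

$$
Q_1(\{k\})>Q_0(\{k\})>0,\qquad k=1,\dots,q. \tag{4}
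$$

The instrument may have an arbitrarily small effect, and neither selection probability needs to be near one. The weak versions of (4) hold in any threshold model with an independent instrument. Apart from boundary cases, the logit structure therefore adds no testable restriction on a categorical outcome.

Uniqueness also implies that the correction is unaffected by relabeling the categories or changing the baseline. The category-by-category correction of Boussim (2025) lacks this property. Suppose the two selection rates are $0.2$ and $0.4$, and let $r_{kz}=\mathbb P(Y=k\mid S=1,Z=z)$. That correction gives $1/\mathbb P(Y^*=k)=4/r_{k1}-3/r_{k0}$ for each non-baseline category. With two categories, $r_{10}=0.5$ and $r_{11}=0.52$, the implied value of $\mathbb P(Y^*=1)$ is $13/22$ under one baseline and $4/7$ under the other.

## 4. Multinomial logistic regression model with sample selection

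### 4.1. Estimation procedure

Let there be $q$ categories and covariates $X$, and put $W=(X,Z)$. With $\Lambda$ the logistic distribution function, specify

$$
\mathbb P(S=1\mid W)=\Lambda(W'\delta),\qquad a_k(X)=X'\beta_k,\qquad b_k(X)=X'\gamma_k,
$$

where $\beta_q=\gamma_q=0$. Collect the remaining $\beta_k$ and $\gamma_k$ in $\theta$. The probability of being selected with outcome $k$ is

$$
p_k(W;\theta,\delta)=\int_{v\le F^{-1}(\Lambda(W'\delta))}
\frac{\exp(X'\beta_k+vX'\gamma_k)}{\sum_{l=1}^q\exp(X'\beta_l+vX'\gamma_l)}\,dF(v).
$$

The integral is one-dimensional for every $q$.

**Algorithm 1.**

- *Step 1.* Obtain $\hat\delta$ from a logit regression of $S$ on $W$.
- *Step 2.* Obtain $\hat\theta$ by maximizing $\sum_i\ell_i(\theta,\hat\delta)$, where

$$
\ell_i(\theta,\delta)=S_i\sum_{k=1}^{q}1\{Y_i=k\}\log\frac{p_k(W_i;\theta,\delta)}{\Lambda(W_i'\delta)}.
$$

The sum includes the baseline category. Freedman and Sekhon (2010) report saddle points in related likelihoods. In the saturated model, Theorem 1 rules them out.

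**Corollary 2.** *Suppose $X$ is a constant and the sample frequencies satisfy (4), with selection rates below one. Then the second-step criterion has exactly one stationary point in $\mathbb R^{2(q-1)}$. It is the global maximum, and it reproduces the sample frequencies.*

The same conclusion holds cell by cell when covariates are discrete and both steps are saturated.

### 4.2. Inference

Global identification and nonsingular information now follow from primitive conditions.

**Theorem 3.** *Suppose that:*

- *the data are i.i.d. from the model with parameters $(\theta_0,\delta_0)$;*
- *$F$ has a smooth positive density on $\mathcal V$;*
- *$X$ is bounded and $\mathbb E[XX']$ is nonsingular;*
- *$0<\mathbb P(Z=1\mid X)<1$ almost surely, and the coefficient of $Z$ in $\delta_0$ is nonzero;*
- *the second step is maximized over a compact set with $\theta_0$ in its interior.*

*Define, at the true parameters,*

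$$
H=\mathbb E[\nabla_\theta\ell_i\nabla_\theta\ell_i'],\qquad
G=\mathbb E[\nabla^2_{\theta\delta}\ell_i],\qquad
\mathcal I=\mathbb E[\Lambda(W'\delta_0)(1-\Lambda(W'\delta_0))WW'].
$$

*Then $\theta_0$ uniquely maximizes $\mathbb E[\ell_i(\theta,\delta_0)]$, the matrix $H$ is positive definite, and*

$$
\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N\big(0,\;H^{-1}+H^{-1}G\,\mathcal I^{-1}G'H^{-1}\big).
$$

The theorem covers $\gamma=0$, so the usual Wald test for the absence of selection bias is valid.

## 5. Application: treatment effects on unordered outcomes

Let $D=1\{V\le\nu_Z\}$ be a treatment, where $V\sim F$ and $\nu_0<\nu_1$ lie in $\mathcal V$. Suppose that $(Y(0),Y(1),V)$ is independent of the nondegenerate binary instrument $Z$, and that $Y=Y(D)$ is observed. This is the threshold form of the model of Imbens and Angrist (1994). Assume that each potential outcome given $V$ follows its own logit kernel on $\mathcal V$. Nothing links the two kernels.

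**Corollary 3.** *On any measurable outcome space, the distributions of $Y(0)$ and $Y(1)$ given $V=v$ are identified for every $v\in\mathcal V$. With finitely many categories, every observed distribution satisfying, for all $k$,*

$$
\begin{aligned}
\mathbb P(Y=k,D=1\mid Z=1)&>\mathbb P(Y=k,D=1\mid Z=0)>0,\\
\mathbb P(Y=k,D=0\mid Z=0)&>\mathbb P(Y=k,D=0\mid Z=1)>0
\end{aligned}
$$

*is generated by exactly one pair of kernels.*

The effect of treatment on the probability of any event is thus identified at each $v$, in the population, and among the treated. The displayed conditions are the strict versions of the inequalities of Balke and Pearl (1997), which exhaust the implications of an independent, monotone instrument (Kitagawa, 2015).

Brinch, Mogstad and Wiswall (2017) and Kline and Walters (2019) show that control function models for a mean reproduce the instrumental variables estimate while extrapolating beyond the compliers. Kline and Walters also treat binary-outcome likelihoods. Corollary 3 gives the corresponding property for a whole categorical distribution. The complier distributions are matched exactly, and every extrapolated vector of probabilities lies in the simplex.

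## 6. Conclusion

A binary instrument globally identifies the multinomial logit selection model and its extension to arbitrary outcome spaces. For categorical outcomes, the model fits every table in the interior of the set allowed by a monotone instrument.

The results have limits. The extrapolation depends on the reference distribution $F$, and by Theorem 2(iii) a categorical outcome with a binary instrument cannot distinguish between choices of $F$. Merging categories with different loadings generally takes one outside the model, so Assumption 2 refers to a given classification. The proof does not cover multinomial probit errors, or utilities that load on a factor only imperfectly correlated with $V$. For infinite outcome spaces I have not derived rates of estimation.

## References

Balke, A. and J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association* 92.

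Berry, S. (1994). Estimating discrete-choice models of product differentiation. *RAND Journal of Economics* 25.

Berry, S., A. Gandhi and P. Haile (2013). Connected substitutes and invertibility of demand. *Econometrica* 81.

Boussim, O. (2025). Correcting sample selection bias with categorical outcomes. arXiv:2510.05551.

Brinch, C., M. Mogstad and M. Wiswall (2017). Beyond LATE with a discrete instrument. *Journal of Political Economy* 125.

Chernozhukov, V., I. Fernández-Val, S. Han and K. Wüthrich (2026). Estimating causal effects of discrete and continuous treatments with binary instruments. arXiv:2403.05850, version of September 2026.

Chernozhukov, V., I. Fernández-Val and S. Luo (2026). Distribution regression with sample selection and UK wage decomposition. arXiv:1811.11603, version of November 2026.

Freedman, D. and J. Sekhon (2010). Endogeneity in probit response models. *Political Analysis* 18.

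Gale, D. and H. Nikaido (1965). The Jacobian matrix and global univalence of mappings. *Mathematische Annalen* 159.

Goodman, L. (1979). Simple models for the analysis of association in cross-classifications having ordered categories. *Journal of the American Statistical Association* 74.

Greene, W. (2006). A general approach to incorporating selectivity in a model. Working paper, New York University.

Han, S. and E. Vytlacil (2017). Identification in a generalization of bivariate probit models with dummy endogenous regressors. *Journal of Econometrics* 199.

Heckman, J. (1979). Sample selection bias as a specification error. *Econometrica* 47.

Imbens, G. and J. Angrist (1994). Identification and estimation of local average treatment effects. *Econometrica* 62.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Kitagawa, T. (2015). A test for instrument validity. *Econometrica* 83.

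Kline, P. and C. Walters (2019). On Heckits, LATE, and numerical equivalence. *Econometrica* 87.

Lee, L.-F. (1983). Generalized econometric models with selectivity. *Econometrica* 51.

Newey, W. and D. McFadden (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics* 4.

Sinkhorn, R. (1967). Diagonal equivalence to matrices with prescribed row and column sums. *American Mathematical Monthly* 74.

Sun, B., L. Liu, W. Miao, K. Wirth, J. Robins and E. Tchetgen Tchetgen (2018). Semiparametric estimation with data missing not at random using an instrumental variable. *Statistica Sinica* 28. arXiv:1607.03197.

Terza, J. (2002). Alcohol abuse and employment: a second look. *Journal of Applied Econometrics* 17.

Zhang, Y., C. Park, J. Liu, Y. Lee, M. Yu, J. Robins and E. Tchetgen Tchetgen (2025). A multiplicative instrumental variable model for data missing not-at-random. arXiv:2509.22499.

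## Appendix A. Proofs of the results in the main text

### A.1. Notation and two lemmas

Translating $v$ preserves the class of logit kernels and the conditions on $F$. In A.1 and A.2 I therefore take $c=0$.

Fix a logit kernel $(\mu,b,N)$ on $I$. The measure $\mu$ is finite, because $N(0)<\infty$. The function $N$ is convex and continuous on $I$, and $N(v)\ge\mu(|b|\le C)\,e^{-C|v|}$ for every $C$. Hence the measure $m(dv)=F(dv)/N(v)$ on $I$ has all exponential moments. Define

$$
M_j(t)=\int_{I_j}e^{tv}m(dv),\qquad L(t)=\frac{M_1(t)}{M_0(t)}.
$$

These functions are smooth, with $M_0'<0<M_1'$, and $L$ is an increasing diffeomorphism from $\mathbb R$ onto $(0,\infty)$. System (2) reads

$$
dP_j=M_j(b)\,d\mu,\qquad\text{and so}\qquad \frac{dP_1}{dP_0}=L(b). \tag{5}
$$

For $x\in I$, let $J_x$ be the closed interval between $0$ and $x$. Let $F^x$ be $F$ conditioned on $J_x$, with $F^0$ the point mass at zero. For a continuous function $h$ on $I$, the average

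$$
\bar h(x)=\int h\,dF^x
$$

is continuous on $I$. Finally, put

$$
T_x(t)=\int \frac{e^{tv}}{N(v)}\,F^x(dv).
$$

**Lemma 2.** *For each $x\in I$, the function $C_x$ on $(0,\infty)$ defined by $C_x(L(t))=T_x(t)/M_0(t)$ is positive, smooth and strictly concave.*

*Proof.* Only concavity needs an argument. Take $t_1<t_2<t_3$. Choose $s,r$ such that $T_x=sM_0+rM_1$ at $t_1$ and $t_3$, which is possible since $L(t_1)\ne L(t_3)$. I must show that $T_x>sM_0+rM_1$ at $t_2$.

Let $u(v)=e^{(t_3-t_1)v}$, and define the signed measure

$$
\sigma(dv)=\frac{e^{t_1v}}{N(v)}\big(F^x-sF|_{I_0}-rF|_{I_1}\big)(dv).
$$

Then $\int d\sigma=\int u\,d\sigma=0$. In particular, $s$ and $r$ are not both zero.

The measure $\sigma$ has a constant sign on each of three consecutive sets: the part of $I$ to the left of $J_x$, the set $J_x$, and the part to its right. The outer signs are those of $-s$ and $-r$, and both outer sets have positive $F$-measure. So $\sigma$ is not concentrated at a single point.

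Since $\int d\sigma=0$, the measure changes sign. If it changed sign only once, at $v_0$, then $\int(u-u(v_0))\,d\sigma$ would be nonzero, which is impossible. The pattern $(+,-,+)$ would require $s,r<0$, and this makes $\sigma$ positive everywhere. The pattern is therefore $(-,+,-)$.

Let $\lambda=(t_2-t_1)/(t_3-t_1)\in(0,1)$. Let $\alpha+\beta u$ be the secant of the strictly concave function $u^\lambda$ through $u(0)$ and $u(x)$, or its tangent if $x=0$. The function $u^\lambda-\alpha-\beta u$ is nonnegative on $J_x$ and negative outside $J_x$. Consequently,

$$
T_x(t_2)-sM_0(t_2)-rM_1(t_2)=\int u^\lambda\,d\sigma=\int(u^\lambda-\alpha-\beta u)\,d\sigma>0.\qquad\blacksquare
$$

For $t,t'\in\mathbb R$, let $w_0^x(t,t')$ and $w_1^x(t,t')$ be the intercept and slope of the secant of $C_x$ through $L(t)$ and $L(t')$. Use the tangent when $t=t'$. By construction,

$$
T_x=w_0^x(t,t')\,M_0+w_1^x(t,t')\,M_1\qquad\text{at both }t\text{ and }t'. \tag{6}
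$$

When $t=t'$, the derivatives of the two sides also agree at $t$, with the coefficients held fixed.

Both coefficients are nonnegative, because $C_x$ is positive and concave on $(0,\infty)$. By strict concavity, $w_1^x$ is strictly decreasing in each argument. Since $w_0^x=C_x(L(t'))-w_1^xL(t')$, the intercept is strictly increasing in $t$, and by symmetry in $t'$.

Call $\tau\ge0$ *peaked* if $\int_I\tau\,dF=1$ and $\tau$ is strictly increasing on $I\cap(-\infty,0)$ and strictly decreasing on $I\cap(0,\infty)$.

**Lemma 3 (Maximum principle).** *Let $h$ be continuous on $I$. Suppose that for every $x\in I$ there is a peaked $\tau_x$ such that $\tau_xh$ is $F$-integrable and*

$$
\bar h(x)=\int_I\tau_xh\,dF. \tag{7}
$$

*If $\bar h$ attains its infimum or its supremum over $I$ at a point of $I$, then $h$ is constant.*

*Proof.* Let the extremum $e$ be attained at $x$. Extend the notation $J_y$ to the two endpoints of $I$, where it means $I_0$ and $I_1$. For $u>0$, the set $\{\tau_x>u\}\cap I_j$ coincides, up to a null set, with $J_{y_j(u)}$ for some $y_j(u)$. By (7) and Fubini's theorem,

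$$
0=\int_I\tau_x(h-e)\,dF=\sum_{j=0}^1\int_0^\infty\Big(\int_{J_{y_j(u)}}(h-e)\,dF\Big)\,du .
$$

For $y\in I$, the inner integral is $F(J_y)(\bar h(y)-e)$. These numbers all have the same weak sign, and so do their limits at the endpoints. The inner integrals therefore vanish for almost every $u$.

Take $0<y'<y''$ in $I$. For every $u$ in the nonempty interval $(\tau_x(y''),\tau_x(y'))$, we have $y_1(u)\in[y',y'']$. Hence $\bar h=e$ on a dense subset of $I_1$. The same argument applies to $I_0$. By continuity, $\int_{J_y}(h-e)\,dF=0$ for all $y\in I$, and so $h=e$. $\blacksquare$

### A.2. Proof of Theorem 1

Steps 1–3 prove uniqueness. Let $(\mu,b,N)$ and $(\tilde\mu,\tilde b,\tilde N)$ define kernels $K$ and $\tilde K$ that both satisfy (2). Objects without a tilde are built from $K$.

**Step 1: The two loadings rank outcomes in the same way.**

By (5), the measures $\mu$ and $\tilde\mu$ are equivalent, and $L(b)=\tilde L(\tilde b)$ almost everywhere. After deleting a null set, $\tilde b$ is a strictly increasing function of $b$. If $b$ is almost everywhere constant, both kernels equal $P_0/F(I_0)$ for every $v$. Suppose from now on that it is not.

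**Step 2: The ratio $h=\tilde N/N$ satisfies (7).**

Fix $x\in I$. Put $w_j(y)=w_j^x(b(y),\tilde b(y))$, and define

$$
\tau_x(v)=\int w_j(y)\,\tilde K(dy\mid v)\qquad\text{for }v\in I_j.
$$

All integrands below are nonnegative, so the order of integration may be exchanged. Use (2) for $\tilde K$, then (5) for $K$, then (6) at $b(y)$:

$$
\int_I\tau_x\,dF=\sum_j\int w_j\,dP_j=\int\sum_jw_jM_j(b)\,d\mu=\int T_x(b)\,d\mu=1 .
$$

Next, note that $h(v)\tilde K(dy\mid v)F(dv)=e^{\tilde b(y)v}\,\tilde\mu(dy)\,m(dv)$. Using (6) at $\tilde b(y)$ gives

$$
\int_I\tau_xh\,dF=\int\sum_jw_jM_j(\tilde b)\,d\tilde\mu=\int T_x(\tilde b)\,d\tilde\mu=\int\frac{\tilde N}{N}\,dF^x=\bar h(x).
$$

It remains to check the shape of $\tau_x$. By Step 1 and the monotonicity of the secant coefficients, $w_0$ is a strictly increasing function of $\tilde b$, and $w_1$ is a strictly decreasing function of $\tilde b$. For $v'>v$, the density of $\tilde K(\cdot\mid v')$ with respect to $\tilde K(\cdot\mid v)$ is strictly increasing in $\tilde b$.

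The covariance inequality for monotone functions now shows that $\tau_x$ is nondecreasing on $I_0$ and nonincreasing on $I_1$. Since it integrates to one, it is finite away from zero. Since $\tilde b$ is nonconstant, the monotonicity is strict. Thus $\tau_x$ is peaked.

**Step 3: Normalization and the maximum principle.**

Replacing $\tilde b$ by $\tilde b+\eta$ leaves $\tilde K$ unchanged and replaces $h$ by $h_\eta(v)=e^{\eta v}h(v)$. Step 2 therefore applies to every $h_\eta$. Define

$$
e_0(\eta)=\inf_{x\in I,\ x\le0}\bar h_\eta(x),\qquad e_1(\eta)=\inf_{x\in I,\ x\ge0}\bar h_\eta(x).
$$

I first show that these functions are positive and continuous. For $x\in I_1$, let $e_1^x(\eta)=\min_{[0,x]}\bar h_\eta$. This is positive, continuous in $\eta$, and at most $h(0)$. Since $h_\eta>0$, we have $\bar h_\eta(x')\ge\bar h_\eta(x)F(J_x)/F(I_1)$ for $x'\ge x$. Hence

$$
\frac{F(J_x)}{F(I_1)}\,e_1^x(\eta)\le e_1(\eta)\le e_1^x(\eta).
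$$

So $e_1$ is positive, and it is the uniform limit of $e_1^x$ as $x$ tends to the right endpoint of $I$. The argument for $e_0$ is the same.

The function $e_1$ is nondecreasing and tends to zero as $\eta\to-\infty$. The function $e_0$ is nonincreasing and tends to zero as $\eta\to+\infty$. There is therefore an $\eta$ with $e_0(\eta)=e_1(\eta)=:e>0$. Adopt this normalization of $\tilde b$, and write $h$ for $h_\eta$.

If $\bar h$ attains $e$ in $I$, Lemma 3 shows that $h$ is constant. Suppose it does not. By monotone convergence, $\bar h$ has a limit in $(0,\infty]$ at each endpoint of $I$. On each side of zero the infimum is $e$ and is not attained, so both limits equal $e$. Then $\bar h$ attains its supremum in $I$, and Lemma 3 again shows that $h$ is constant.

Thus $\tilde N=eN$, which gives $\tilde M_j=M_j/e$ and $\tilde L=L$. By (5), $\tilde b=b$ and $\tilde\mu=e\mu$. Hence $\tilde K=K$.

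**Step 4: The Jacobian is nonsingular.**

Let there be $q$ categories. Suppose the derivative of $(P_0,P_1)$ vanishes in a direction $(\dot a,\dot b)$ with $\dot a_q=\dot b_q=0$. Put

$$
g_k(v)=\dot a_k+\dot b_kv,\qquad h(v)=\sum_kK_k(v)g_k(v).
$$

The derivative of $K_k$ in this direction is $K_k(g_k-h)$, so

$$
\int_{I_j}K_kg_k\,dF=\int_{I_j}K_kh\,dF\qquad\text{for all }j,k. \tag{8}
$$

Subtracting one affine function from all the $g_k$ subtracts it from $h$ and preserves (8). The means of $V$ on $I_0$ and $I_1$ differ, so that function can be chosen to make $\int_{I_0}h\,dF=\int_{I_1}h\,dF=0$.

I claim that $h=0$. If all the $b_k$ are equal, $h$ is affine and the claim is immediate. Otherwise, fix $x\in I$ and put $w_{jk}=w_j^x(b_k,b_k)$. By Step 2 with $\tilde K=K$, the function $\tau_x$ that equals $\sum_kw_{jk}K_k$ on $I_j$ is peaked.

Multiply (6) at $t=t'=b_k$ by $e^{a_k}$ times the intercept of $g_k$. Multiply the corresponding identity for the derivatives by $e^{a_k}$ times the slope of $g_k$. Adding gives

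$$
\int K_kg_k\,dF^x=\sum_jw_{jk}\int_{I_j}K_kg_k\,dF .
$$

Summing over $k$ and using (8) yields (7). Integrability holds because $\tau_x$ is bounded and $h$ grows at most linearly. The function $\bar h$ tends to zero at both endpoints of $I$, so it attains an extremum in $I$. By Lemma 3, $h$ is constant, and hence zero.

By (8), each affine function $g_k$ now vanishes at the $K_k$-weighted mean of $V$ on $I_0$ and at the corresponding mean on $I_1$. These points differ, so $g_k=0$. Before the subtraction, all the $g_k$ were therefore equal to $g_q=0$. Hence $(\dot a,\dot b)=0$.

**Step 5: Limits of solutions are solutions.**

Suppose that logit kernels $K_n$ generate pairs $(P_0^n,P_1^n)$ converging in total variation to $(P_0,P_1)\in\mathcal P$. I show that the limit is generated by a logit kernel $K$, and that $K_n(\cdot\mid v)\to K(\cdot\mid v)$ in total variation.

Normalize $\mu_n$ to be a probability measure and $b_n$ to have median zero under $\mu_n$. Then $N_n\ge1/2$ on $I$. I claim that $\sup_nN_n(v^*)<\infty$ for each $v^*\in I$.

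Suppose that $N_n(v^*)\to\infty$ along a subsequence, with $v^*>0$. Put $t_n=\log N_n(v^*)/(2v^*)$ and $A_n=\{b_n>t_n\}$. Then

$$
\begin{aligned}
K_n(A_n\mid v)&\le2e^{t_nv}\to0 &&\text{for }v<0,\\
K_n(A_n^c\mid v)&\le K_n(A_n^c\mid v^*)\le N_n(v^*)^{-1/2}\to0 &&\text{for }v\ge v^*.
\end{aligned}
$$

It follows that $P_0(A_n)\to0$, while $\liminf P_1(A_n)\ge F(I\cap[v^*,\infty))>0$. This contradicts $P_1\ll P_0$. The case $v^*<0$ is symmetric and uses $P_0\ll P_1$.

The convex functions $N_n$ are thus pointwise bounded. Along a subsequence, they converge on $I$ to a continuous function $N\ge1/2$. Define $m$, $M_j$ and $L$ from this $N$ as in A.1. By dominated convergence, $M_j^n\to M_j$ locally uniformly. Hence $L_n^{-1}\to L^{-1}$ locally uniformly.

Let $p_j^n$ and $p_j$ be densities with respect to a common finite measure $\rho$. Pass to a further subsequence along which $p_j^n\to p_j$ almost everywhere. On $E=\{p_0>0,\ p_1>0\}$, equation (5) gives, almost everywhere,

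$$
b_n\to b:=L^{-1}(p_1/p_0),\qquad \frac{d\mu_n}{d\rho}\to\frac{p_0}{M_0(b)} .
$$

Let $\mu$ have this limiting density on $E$ and no mass elsewhere. Then $dP_j=M_j(b)\,d\mu$ for $j=0,1$. Fatou's lemma gives

$$
\int e^{bv}\,d\mu\le N(v),\qquad v\in I.
$$

Both sides integrate to $F(I)$ against $m$, and both are continuous, so they are equal on $I$. Thus $(\mu,b,N)$ defines a logit kernel $K$ satisfying (2).

The densities of $K_n(\cdot\mid v)$ converge almost everywhere on $E$ to that of $K(\cdot\mid v)$. Scheffé's argument gives convergence in total variation along the subsequence. By uniqueness, every subsequence has a further subsequence with this same limit, so the whole sequence converges.

**Step 6: Existence.**

With $q$ categories, the map in (ii) is smooth. Its image is open by Step 4 and the inverse function theorem. By Step 5, the image is also closed relative to the convex set of strictly positive pairs with the given totals. The map is therefore onto that set. Together with uniqueness and Step 4, this proves (ii).

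For general $\mathcal Y$, let $R=P_0+P_1$ and $p=dP_1/dR$. Then $0<p<1$ almost everywhere. Partition $\mathcal Y$ into the finitely many sets $\{i2^{-n}\le p<(i+1)2^{-n}\}$, discarding null sets. Let $p_n$ equal the $R$-average of $p$ on each cell. The pair $((1-p_n)R,\ p_nR)$ has the required totals and converges to $(P_0,P_1)$ in total variation.

Apply (ii) with the cells as categories, and spread the probability of each cell in proportion to $R$. This gives a logit kernel generating $((1-p_n)R,\ p_nR)$. Step 5 then gives a kernel generating $(P_0,P_1)$, which completes (i). Step 5 also proves (iii). $\blacksquare$

### A.3. Proof of Lemma 1

Equal kernels have the same loading up to a constant. The converse is the classical uniqueness of scaling to given margins (Sinkhorn, 1967), and I include a proof for general spaces.

Normalize $b^0=b^1$. The laws $\Pi_z(dy,dv)=K^z(dy\mid v)F(dv)$ have the same margins, because $Y^*$ is independent of $Z$. Both $\mu^0$ and $\mu^1$ are equivalent to the law of $Y^*$. Hence

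$$
\frac{d\Pi_1}{d\Pi_0}=\frac{u(y)}{h(v)},\qquad u=\frac{d\mu^1}{d\mu^0},\qquad h=\frac{N^1}{N^0}.
$$

For rational $t>0$, let $\varphi_t=1\{u(y)>t\}-1\{h(v)>t\}$. Equality of the margins gives

$$
\int\varphi_t\,(u/h-1)\,d\Pi_0=0 .
$$

The integrand is strictly positive wherever $\varphi_t\ne0$. So $\varphi_t=0$ almost surely for every such $t$, and $u(y)=h(v)$ almost surely. Since $\Pi_0$ is equivalent to the product of its margins, $u$ and $h$ equal the same constant. Therefore $K^0=K^1$. $\blacksquare$

### A.4. Proof of Theorem 2

By Lemma 1, the common kernel satisfies (3). Theorem 1(i) determines it on $\{v\in\mathcal V:v<\nu_1\}$. This determines $b$ up to a constant and $\mu$ up to scale, and hence the kernel on all of $\mathcal V$. Part (i) and the necessity in (ii) follow.

For sufficiency, solve (3) by Theorem 1(i). If $N$ is finite on $\mathcal V$, the same $(\mu,b)$ defines a kernel $K$ on $\mathcal V$. Draw $V\sim F$, draw $Y^*$ from $K(\cdot\mid V)$, draw $Z$ independently, and set $S=1\{V\le\nu_Z\}$. This reproduces $Q_0$ and $Q_1$ and satisfies Assumption 1. The uniqueness in Corollary 1 gives $K^0=K^1=K$, so Assumption 2 holds.

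If $dQ_1/dQ_0$ is bounded, (5) gives $b\le B$ almost everywhere for some finite $B$. Then $N(v)\le e^{B(v-\nu_0)}N(\nu_0)<\infty$ for all $v\ge\nu_0$. This completes (ii), and (iii) is a special case. $\blacksquare$

### A.5. Proof of Corollary 2

The first step fits the two selection rates exactly. With these rates fixed, the second-step criterion is a strictly concave function of the fitted vectors $(Q_0,Q_1)$, maximized at the sample frequencies. By Theorem 1(ii), $\theta\mapsto(Q_0,Q_1)$ is a diffeomorphism onto the relatively open convex set defined by (4) and these totals. That set contains the sample frequencies, and a diffeomorphism preserves stationary points. $\blacksquare$

### A.6. Proof of Theorem 3

Since $\mathbb E[XX']$ is nonsingular and $Z$ is not a function of $X$, the matrix $\mathbb E[WW']$ is nonsingular. The logit estimator is therefore consistent, with influence function $\mathcal I^{-1}\psi_i$, where $\psi_i=(S_i-\Lambda(W_i'\delta_0))W_i$.

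By the information inequality, $\theta_0$ maximizes $\mathbb E[\ell_i(\theta,\delta_0)]$. Any other maximizer gives the same probabilities $p_k$ at both values of $Z$, for almost every $X$. The two thresholds differ, so Theorem 1(ii) implies that $X'\beta_k$ and $X'\gamma_k$ equal their true values almost surely. The rank condition gives $\theta=\theta_0$.

Now suppose that $d'Hd=0$. The derivative of every $p_k$ in the direction $d$ then vanishes at both values of $Z$, for almost every $X$. By Theorem 1(ii), the derivatives of $X'\beta_k$ and $X'\gamma_k$ in that direction vanish almost surely. Hence $d=0$, and $H$ is positive definite.

The probabilities $p_k$ are smooth in the parameters. They are bounded away from zero, with bounded derivatives, uniformly over compact parameter sets and the support of $W$. Uniform laws of large numbers therefore apply to $\ell_i$ and its first two derivatives, and $\hat\theta$ is consistent. The usual expansion of the first-order condition (Newey and McFadden, 1994, Section 6), together with the information equality, gives

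$$
\sqrt n(\hat\theta-\theta_0)=H^{-1}\frac1{\sqrt n}\sum_{i=1}^n\big(\nabla_\theta\ell_i+G\,\mathcal I^{-1}\psi_i\big)+o_p(1).
$$

Because $\mathbb E[\nabla_\theta\ell_i\mid W_i,S_i]=0$, the two terms in the sum are uncorrelated. The central limit theorem gives the stated variance. $\blacksquare$

### A.7. Proof of Corollary 3

Apply Theorem 2 to $Y^*=Y(1)$ and $S=D$. Apply it again to $Y^*=Y(0)$ and $S=1-D$, replacing $V$ by $-V$ and $Z$ by $1-Z$. The distribution of $-V$ satisfies the conditions imposed on $F$. This identifies both kernels.

With finitely many categories, the two displayed conditions are (4) for these two problems, so both kernels exist and are unique. Drawing $Y(0)$ and $Y(1)$ from them, independently given $V$, produces the observed distribution. $\blacksquare$
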